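# A short proof of the mistake bound for adaptive-resolution reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the mistake bound of Bernstein and Shimkin (2010) for the Adaptive-resolution Reinforcement Learning (ARL) algorithm. The proof counts the times at which a single scalar sequence exceeds a given level. A one-step recursion for this count replaces the episodes, escape events and truncated horizons of the original analysis. The theorem turns out to be false as printed: the algorithm needs two small corrections to have properties that the original proof assumes, and the horizon factor in the bound must be at least one. With these amendments we obtain the bound in its original generality and with its original constants. Examples show that none of the three amendments can be omitted.

**Keywords** Reinforcement learning · Adaptive resolution · Mistake bound · Deterministic domains

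## 1 Introduction

An agent that learns to control an unknown Markov Decision Process (MDP) has to spend some time behaving suboptimally. A common measure of this cost is the number of steps from which its return is more than $\epsilon$ below the optimum (Kakade 2003). Bernstein and Shimkin (2010), extending their work on state aggregation (Bernstein and Shimkin 2008), bounded this number for the ARL algorithm. ARL treats deterministic problems on a continuous state space by refining a set of kernels wherever they are often visited. We refer to their 2010 article as *the original paper*.

The relevant analyses of optimistic algorithms are of two kinds. The first goes back to Kearns and Singh (2002), Brafman and Tennenholtz (2002) and Kakade (2003). It fixes a horizon and a set of known state-action pairs, and shows that within the horizon the agent either performs well or escapes from the set. Strehl et al. (2006, 2009) turned this scheme into a general theorem, and Pazis and Parr (2013) gave a related analysis for continuous spaces. The original proof, the only one we know for ARL, is of this kind.

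The second kind bounds the regret, by summing a one-step inequality for the difference between the optimistic value and the return. Examples include Yang et al. (2019) for deterministic episodic problems, Sinclair et al. (2019) for adaptive discretization, and Liu and Su (2020) for discounted problems.

In this paper we use the same difference, but count its level sets instead of summing it. Except at exploration steps, a difference above one level is followed by a difference above the next higher level. Lowering the level therefore adds at most one time per exploration step, and the mistake bound follows. The one-step estimate and the idea of charging exploration to kernels come from the original paper. The simplification lies in the way they are combined.

We also found that the printed algorithm can make infinitely many mistakes on a two-state problem, so the literal statement cannot be proved. We identify the corrections needed and prove the bound for the corrected algorithm.

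Sections 2 and 3 fix the setting, and Sect. 4 describes the algorithm and its corrections. The results are stated in Sect. 5 and proved in Sect. 6. Section 7 contains the counterexamples, and Sect. 8 concludes.

## 2 Model and performance metric

The state space $\mathbb X\subset\mathbb R^n$ carries a metric $d$ bounded by $\Delta_{max}$, and the action set $\mathbb A$ is finite. Playing $a_t$ in state $x_t$ yields the reward $r_t=r(x_t,a_t)\in[r_{min},r_{max}]$ and leads to $x_{t+1}=f(x_t,a_t)$. For a discount factor $0<\gamma<1$, put

$$V_{max}=\frac{r_{max}}{1-\gamma},\qquad V_b=\frac{r_{max}-r_{min}}{1-\gamma}>0 .$$

Every discounted return lies in $[V_{max}-V_b,\,V_{max}]$. The optimal return $V(x)$ from state $x$ obeys Bellman's equation (Puterman 1994):

$$V(x)=\max_a Q(x,a),\qquad Q(x,a)=r(x,a)+\gamma V(f(x,a)).$$

Let $J_t=\sum_{k\ge0}\gamma^k r_{t+k}$ be the return that the learner collects from time $t$ on, so that $J_t=r_t+\gamma J_{t+1}$. Time $t$ is a *mistake* if $J_t<V(x_t)-\epsilon$. The *policy-mistake count* $\mathrm{PMC}(\epsilon)$ is the number of mistakes.

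## 3 Preliminaries

### 3.1 Kernels and splitting

A *kernel set* is a finite family of nonnegative functions whose sum is $1$ on $\mathbb X$. We write $\operatorname{supp}(\phi)$ for the part of the support of $\phi$ that lies in $\mathbb X$, and $\Delta(\phi)$ for its diameter.

We fix an initial kernel set $\Phi_0$ and a *splitting scheme*. The scheme replaces a kernel $\phi$ by $K\ge2$ nonnegative children that sum to $\phi$ and have diameter at most $\lambda\Delta(\phi)$, where $0<\lambda<1$. In particular, the support of a child lies in that of its parent.

Given a threshold $\Delta_\epsilon>0$, call $\phi$ *small* if $\Delta(\phi)\le\Delta_\epsilon$, and *large* otherwise. Let $\Phi_\epsilon$ be the kernel set obtained from $\Phi_0$ by splitting large kernels until none is left.

### 3.2 Continuity assumption

The learner knows constants $\alpha,\beta>0$ such that, for all $x,y,a$,

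$$|r(x,a)-r(y,a)|\le\alpha\, d(x,y),\qquad d(f(x,a),f(y,a))\le\beta\, d(x,y). \tag{1}$$

It is also given a *modulus of continuity bound*: a nondecreasing function $\bar\omega$ on $[0,\infty)$ that tends to $0$ at $0$ and satisfies

$$|V(x)-V(y)|\le\bar\omega(d(x,y)).$$

(Monotonicity is implicit in the original paper, which uses it in its inequality (34).) Any such function may be used. One always exists, since playing the same actions from $x$ and from $y$ gives the bound $\sum_{k\ge0}\gamma^k\min\{\alpha\beta^kz,\ r_{max}-r_{min}\}$, where $z=d(x,y)$. For $\gamma\beta<1$, the original paper takes $\bar\omega(z)=\alpha z/(1-\gamma\beta)$.

## 4 The ARL algorithm

### 4.1 Empirical model

Each action $a$ has its own kernel set $\Phi_t(a)$, initially a copy of $\Phi_0$. Step $t$ *visits* $\phi$ if $\phi\in\Phi_t(a_t)$ and $x_t\in\operatorname{supp}(\phi)$.

A kernel of action $a$ has a counter, and may hold one sample $(\hat x,r(\hat x,a),f(\hat x,a))$ with $\hat x\in\operatorname{supp}(\phi)$. Initially all counters are zero and there are no samples. Each kernel also has a reward bound $\tilde r$, a transition uncertainty set $\mathrm{UI}$ and a bonus $b$:

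| Kernel | $\tilde r(\phi)$ | $\mathrm{UI}(\phi)$ | $b(\phi)$ |
|---|---|---|---|
| with a sample | $r(\hat x,a)+\alpha\Delta(\phi)$ | $\{y\in\mathbb X: d(y,f(\hat x,a))\le\beta\Delta(\phi)\}$ | $\bar\omega(2\beta\Delta(\phi))$ |
| initial, no sample | $r_{max}$ | $\mathbb X$ | $\bar\omega(\Delta_{max})$ |
| child, no sample | as its parent | as its parent | as its parent |

### 4.2 Upper value function and policy

The *upper value function* $\widetilde V_t$ is the bounded solution of

$$\widetilde V_t(x)=\min\Big\{V_{max},\ \max_a\sum_{\phi\in\Phi_t(a)}\phi(x)\widetilde Q_t(\phi)\Big\},\qquad
\widetilde Q_t(\phi)=\tilde r(\phi)+\gamma\Big[\inf_{y\in\mathrm{UI}(\phi)}\widetilde V_t(y)+b(\phi)\Big]. \tag{2}$$

The solution exists and is unique. Indeed, infima, maxima and averages are nonexpansive in the supremum norm, so the right-hand side is a $\gamma$-contraction.

Let $\mathcal N$ be a positive integer, the *count threshold*. We also allow $\mathcal N=0$ in the non-adaptive case $\Phi_0=\Phi_\epsilon$. Step $t$ consists of three operations.

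1. Play the first action that attains the maximum over $a$ in (2) at $x=x_t$.
2. Increment the counter of each visited kernel. If the kernel has no sample, give it $(x_t,r_t,x_{t+1})$.
3. Split each large kernel whose counter is at least $\mathcal N$. A child whose support contains the parent's $\hat x$ receives the parent's sample and counter $1$. The other children receive no sample and counter $0$.

### 4.3 The two corrections

This algorithm differs from the printed one in two places.

**(C1) The bonus accompanies the uncertainty set.** The printed algorithm uses $b(\phi)=\bar\omega(2\beta\Delta(\phi))$ in all three rows of the table. Its optimism proof (Lemma 3 there) assumes that $\mathrm{UI}(\phi)$ has diameter at most $2\beta\Delta(\phi)$, which can fail in the last two rows.

**(C2) The upper value is truncated at $V_{max}$.** The printed algorithm omits the outer minimum in (2). Its analysis (Lemma 6 there) nevertheless bounds the difference between the upper value and the return by $V_b$. Such truncation is standard; see, for instance, Yang et al. (2019).

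## 5 Main results

Define the horizon factor

$$H=\frac1{1-\gamma}\ln\frac{2V_b}{\epsilon}.$$

The first result is the main theorem (Theorem 1) of the original paper, in corrected form.

**Theorem 1** *Let $\epsilon>0$, and suppose that*

$$2\alpha\Delta_\epsilon+\gamma\bar\omega(2\beta\Delta_\epsilon)\le(1-\gamma)\,\epsilon/2. \tag{3}$$

*Then the algorithm of Sect. 4 satisfies*

$$\mathrm{PMC}(\epsilon)\le|\Phi_\epsilon||\mathbb A|(\mathcal N+1)\max\{1,\lfloor H\rfloor\}.$$

*In particular, whenever $H\ge1$,*

$$\mathrm{PMC}(\epsilon)\le\frac{|\Phi_\epsilon||\mathbb A|(\mathcal N+1)}{1-\gamma}\ln\frac{2V_b}{\epsilon}. \tag{4}$$

The same proof gives the posterior bound (Theorem 3 there), which involves the final number of kernels $N_\infty=\sum_a\lim_{t\to\infty}|\Phi_t(a)|$.

**Theorem 2** *If (3) holds and $\mathcal N\ge1$, then $\mathrm{PMC}(\epsilon)\le2N_\infty\mathcal N\max\{1,\lfloor H\rfloor\}$.*

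### Discussion

Hypothesis (3) and bound (4) are exactly those of the original paper. The condition $H\ge1$ holds for all $\epsilon\le2V_b/e$. If $\gamma\ge1/3$, it holds for all $\epsilon<V_b$, and for larger $\epsilon$ no mistake is possible. Section 7 shows that (4) can fail if this condition, (C1) or (C2) is dropped.

The corrections are used only to ensure that $V\le\widetilde V_t\le V_{max}$. Our proof therefore also covers every run of the printed algorithm on which these two inequalities hold.

## 6 Analysis of the ARL algorithm

We first check that $\widetilde V_t$ is optimistic, then count the exploration steps, and finally count the mistakes. We will use the following consequence of (1). If a kernel $\phi$ of action $a$ holds a sample, then for all $x\in\operatorname{supp}(\phi)$,

$$r(x,a)\le\tilde r(\phi)\le r(x,a)+2\alpha\Delta(\phi),\qquad f(x,a)\in\mathrm{UI}(\phi). \tag{5}$$

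### 6.1 The upper value function

Optimism follows from the usual comparison argument of dynamic programming.

**Lemma 1** *For every $t$, we have $V\le\widetilde V_t$.*

*Proof* For $\phi\in\Phi_t(a)$, $x\in\operatorname{supp}(\phi)$ and $y\in\mathrm{UI}(\phi)$, we have

$$r(x,a)\le\tilde r(\phi),\qquad V(f(x,a))\le V(y)+b(\phi).$$

For a kernel with a sample this follows from (5), since $\mathrm{UI}(\phi)$ has diameter at most $2\beta\Delta(\phi)$. For an initial kernel without a sample it is immediate, and a child without a sample inherits it from its parent.

Let $\mu$ be the least nonnegative number such that $\widetilde V_t\ge V-\mu$ everywhere. The two inequalities give $\widetilde Q_t(\phi)\ge Q(x,a)-\gamma\mu$. Average over $\phi$ with weights $\phi(x)$ and maximize over $a$. Since $V\le V_{max}$, we get $\widetilde V_t\ge V-\gamma\mu$. Hence $\mu\le\gamma\mu$, and $\mu=0$. □

### 6.2 The number of exploration steps

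Let $D$ be the set of *exploration steps*: those that visit or split a large kernel, or visit a small kernel for the first time.

**Lemma 2** $|D|\le|\Phi_\epsilon||\mathbb A|(\mathcal N+1)$.

*Proof* A small kernel accounts for at most one step of $D$, and a large kernel for at most $\mathcal N$. Indeed, if $\mathcal N=1$, any step that visits a large kernel also splits it. If $\mathcal N\ge2$, its counter starts below $\mathcal N$, so it can be split only at a visit, and it does not survive its $\mathcal N$th visit.

For each action, the small kernels that can occur are the members of $\Phi_\epsilon$. The large ones are those split in passing from $\Phi_0$ to $\Phi_\epsilon$. There are fewer than $|\Phi_\epsilon|$ of these, because every split increases the number of kernels. □

### 6.3 Proof of Theorem 1

Put

$$g_t=\widetilde V_t(x_t)-J_t-\epsilon/2,\qquad W=V_b-\epsilon/2 .$$

Then $g_t\le W$ for all $t$, because $\widetilde V_t\le V_{max}$. By Lemma 1, $g_t>\epsilon/2$ at every mistake.

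Let $t\notin D$. Every kernel $\phi$ visited at this step is small and already holds a sample, so (5) and (3) give

$$\widetilde Q_t(\phi)\le r_t+\gamma\widetilde V_t(x_{t+1})+(1-\gamma)\epsilon/2 .$$

Since $a_t$ is greedy, $\widetilde V_t(x_t)$ is at most an average of these values $\widetilde Q_t(\phi)$. The step stores no sample and splits no kernel, so $\widetilde V_{t+1}=\widetilde V_t$. Subtracting $J_t=r_t+\gamma J_{t+1}$ yields

$$g_t\le\gamma\, g_{t+1}\qquad(t\notin D). \tag{6}$$

Now consider the level sets $S_k=\{t: g_t>\gamma^kW\}$. The set $S_0$ is empty. By (6), if $t\in S_{k+1}$ then $t\in D$ or $t+1\in S_k$. Therefore

$$|S_{k+1}|\le|D|+|S_k|,\qquad\text{and so}\qquad|S_k|\le k|D| . \tag{7}$$

All mistakes lie in $S_k$ as soon as $\gamma^kW\le\epsilon/2$, that is, as soon as

$$\gamma^k\big(e^{(1-\gamma)H}-1\big)\le1 .$$

This is clear for $k\ge H$, since $\gamma\le e^{-(1-\gamma)}$. The elementary inequality in the Appendix allows us to round down and take $k=\max\{1,\lfloor H\rfloor\}$, for which $H\le k+1$. Thus $\mathrm{PMC}(\epsilon)\le k|D|$, and Lemma 2 completes the proof. □

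### 6.4 Proof of Theorem 2

Fewer than $N_\infty$ splits occur during the run, so fewer than $2N_\infty$ kernels ever exist. Each accounts for at most $\mathcal N$ steps of $D$. Use $|D|\le2N_\infty\mathcal N$ in place of Lemma 2. □

## 7 Necessity of the corrections

The following examples are not needed for the proofs above. In all three, $[r_{min},r_{max}]=[0,1]$ and $\mathbb X$ is finite, as the assumptions permit.

### 7.1 Infinitely many mistakes without (C1)

Let $\mathbb X=\{0,1\}$, $\mathbb A=\{1,2\}$, $\gamma=1/2$ and $x_0=0$, with

$$f(x,1)=x,\quad r(x,1)=3x/4,\qquad f(x,2)=1,\quad r(x,2)=x .$$

Take the usual metric, $\alpha=\beta=1$ and $\bar\omega(z)=2z$. Let $\Phi_0$ consist of the indicators of the two states. The printed bonuses all vanish. Hence a pair that has been played has upper value $r(x,a)+\frac12\widetilde V_t(f(x,a))$, and any other pair has upper value $1+\frac12\min\widetilde V_t$.

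At times $0$ and $1$ we have $\widetilde V_t\equiv2$, and the algorithm plays actions $1$ and $2$ in turn. At time $2$ it is in state $1$, where the tie is resolved in favor of action $1$. The fixed point then becomes $\widetilde V_3(0)=3/4$, $\widetilde V_3(1)=3/2$.

In state $1$, action $1$ now has upper value $3/2$, while the untried action $2$ has only $11/8$. So action $1$ is played forever, and $J_t=3/2$ although $V(1)=2$. Thus $\mathrm{PMC}(\epsilon)=\infty$ for every $\epsilon<1/2$. No upper value exceeds $V_{max}=2$, so this happens with or without (C2).

### 7.2 Quadratically many mistakes without (C2)

Let $\mathbb X=\{1,\dots,m\}$, with distance $1$ between distinct states, and let $x_0=1$ and $\gamma=\epsilon=1/2$. The action *reset* pays $1$ and leads to state $1$. The action *advance* pays $0$ and leads from $x$ to $\min\{x+1,m\}$. Then $V\equiv2$, and every advance is a mistake.

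Take $\beta=1$, $\alpha=2^{m+1}$, $\bar\omega(z)=2\alpha z$ and $\Delta_\epsilon=1/(32\alpha)$, so that (3) holds. Let $\mathcal N=1$, and let $\Phi_0$ be a single kernel that splits into the $m$ state indicators. Run the algorithm without truncation, with or without (C1).

A played pair has upper value $r(x,a)+\frac12\widetilde V_t(f(x,a))$. An unplayed pair has upper value at least $\alpha$. This comes from the bonus if its action has never been used, and from the inherited $\tilde r$ otherwise.

From some time $t$ on, no new pair is played, and then $\widetilde V_t(x_t)=J_t\le2$. If an unplayed pair remained, the nearest one could be reached through at most $m-1$ played pairs. This would give $\widetilde V_t(x_t)\ge2^{-(m-1)}\alpha=4$, a contradiction.

Hence the algorithm resets from every state $j$. Each such reset needs at least $j-1$ advances since the start or the previous reset, so $\mathrm{PMC}(1/2)\ge m(m-1)/2$. The right-hand side of (4) is $8m\ln8<17m$, and (4) fails for $m\ge35$.

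### 7.3 Failure of the bound for $H<1$

Fix $\gamma$ and $\epsilon<V_b$ with $H<1$. Take one state, one kernel, $\mathcal N=0$ and $m$ actions, of which the last pays $1$ and the others pay $0$. Both the printed and the corrected algorithm try the actions in order and then keep the last. For $t<m$ we have $V-J_t=(1-\gamma^{m-1-t})V_b$. Hence $\mathrm{PMC}(\epsilon)=m-O(1)$, which exceeds the bound $mH$ of (4) for large $m$.

## 8 Conclusion

The mistake bound for ARL follows from optimism, a count of the exploration steps, and the one-step inequality (6). The recursion (7) combines them without following the trajectory over a horizon or evaluating any stationary policy. It takes the place of Definitions 8–11 of the original paper, the multi-step argument of its Lemma 6, and the count of overlapping windows in its Lemma 7.

The argument relies on (6) holding along the realized trajectory. In a stochastic domain its analogue would hold only in conditional expectation, and a further argument would be needed.

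## Appendix

The following inequality is used only to replace $\lceil H\rceil$ by $\lfloor H\rfloor$. (The original proof treats its horizon as an integer.)

**Lemma 3** *For every integer $k\ge1$ and $0<\gamma<1$, we have $\gamma^k\big(e^{(k+1)(1-\gamma)}-1\big)\le1$.*

*Proof* Put $m=k+1$ and $z=m(1-\gamma)$. The left-hand side is $F(z)=(1-z/m)^k(e^z-1)$, which vanishes at both ends of $[0,m]$. At its maximum, $F'(z)=0$ gives

$$(z-1)e^z=k,\qquad F(z)=\frac mk\,e^z\Big(1-\frac zm\Big)^m .$$

If $k=1$, the first equation forces $z>1.27$. Then $F(z)=(2-z)^2/(2z-2)<0.73^2/0.54<1$.

If $k\ge2$, it forces $z>\sqrt2$. Expanding the logarithms gives

$$\ln F(z)=\sum_{j\ge1}\frac1{m^j}\Big(\frac1j-\frac{z^{j+1}}{j+1}\Big)<0,$$

because $z^{j+1}>2\ge(j+1)/j$. □
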